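# Strategic Argumentation under Uncertainty is NEXP-Complete for Pure Strategies and Four or More Turns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deciding whether a player has a legal move in a dialogue game over Defeasible Logic is known to be NP-complete. We ask what probability of winning she can guarantee when her opponent holds each rule of a known pool independently with a given probability. For pure strategies, the threshold problem is NP-complete for one turn, NP$^{\rm PP}$-complete for two or three turns, and NEXP-complete for four or more turns or with no turn limit. In the last case, for games with $n$ rules and every fixed $\eta\in(0,1)$, it is NEXP-hard to distinguish a guarantee of at least $1-2^{-n^{1-\eta}}$ from one of at most $2^{-n^{1-\eta}}$. The lower bounds hold for theories of bounded depth with no priorities and at most one antecedent per rule.

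## 1 Introduction and Motivation

A party to a dispute must choose what to say without knowing what the other party can prove. Consider this exchange between a supplier and a customer:

> $s_1$: "The goods were delivered on Sunday."
> $c_1$: "Our warehouse is closed on Sundays."
> $s_2$: "Your night guard signed for them."
> $c_2$: "That guard had been dismissed a week earlier."

The move $s_2$ restores the supplier's claim, but it also gives the customer a use for his private knowledge. A different answer might have been safer.

Governatori et al. (2014a) model such exchanges as games in which a Proponent, Pr, and an Opponent, Op, take turns adding private rules to a common defeasible theory. Their main theorem states that the *Strategic Argumentation Problem*, whether the current player has a move that establishes her thesis, is NP-complete. That problem looks one turn ahead. Later work showed that finding a strategy for the whole game is PSPACE-complete when the opponent's private knowledge is known (Maher 2014; 2016). Neither result measures the cost of not knowing the opponent's rules.

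We extend the NP-completeness theorem to every number of turns and keep the opponent's rules hidden. Pr knows a pool of rules that Op may hold, each with an independent probability. She asks whether some strategy wins with probability at least $\lambda$, however Op plays. We prove that this problem is complete for the following classes.

| Turns | Pure strategies | Mixed strategies |
|---|---|---|
| 1 | NP | NP |
| 2 or 3 | NP$^{\rm PP}$ | NP$^{\rm PP}$ |
| 4 or more, or unlimited | NEXP | EXP |

The first row is the theorem of Governatori et al. Our main technical result strengthens the NEXP entry. With $n$ rules, it is NEXP-hard to tell whether the best pure strategy guarantees at least $1-2^{-n^{1-\eta}}$ or at most $2^{-n^{1-\eta}}$, for any fixed $\eta\in(0,1)$. This holds even when all probabilities are $1/2$ or $1$. For such games the exponent cannot be raised to $n$ unless PSPACE = NEXP, and under the same assumption four turns cannot be lowered to three.

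Section 2 illustrates the source of the difficulty, and Section 3 reviews earlier work. Section 4 recalls the logic and the problem we reduce from. Section 5 defines the games. Section 6 gives the reductions and the main theorem.

## 2 A Gentle Introduction to the Problem

Suppose Pr wants to prove $l$ in a game of four turns. She holds the rule $\Rightarrow l$ and three witnesses, $\Rightarrow a$, $\Rightarrow b$ and $\Rightarrow c$. The common rules are

$$
\begin{array}{llll}
o\Rightarrow d_1, & d_1\Rightarrow\neg l, & a\Rightarrow\neg d_1, & b\Rightarrow\neg d_1,\\
\neg o\Rightarrow d_2, & d_2\Rightarrow\neg l, & c\Rightarrow\neg d_2, & b\Rightarrow\neg d_2.
\end{array}
$$

Op certainly holds the incompatible objections $\Rightarrow o$ and $\Rightarrow\neg o$. He may also be able to turn a witness against Pr: he holds $a\Rightarrow\neg l$, $b\Rightarrow\neg l$ and $c\Rightarrow\neg l$ independently with probabilities $0.4$, $0.5$ and $0.4$. Every rule for $\neg l$ is stronger than $\Rightarrow l$.

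Let Pr open with $\Rightarrow l$. She can answer the objection $o$ with $a$ or $b$, and $a$ looks safer. She can answer $\neg o$ with $b$ or $c$, and $c$ looks safer.

However, Op chooses his objection after seeing his own rules. The plan that uses $a$ and $c$ is safe only if he can exploit neither witness, which has probability $0.36$. The plan that always uses $b$ is safe with probability $0.5$.

Thus Pr must coordinate her answers across different branches of the game, so that together they expose few weak points. In our reduction there are exponentially many objections, and the answers expose few weak points exactly when they solve an exponentially large constraint problem.

## 3 Related Work

The NP-completeness theorem was extended to grounded semantics by Governatori et al. (2014b). Maher (2014; 2016; 2020) studies espionage and collusion, in which private knowledge is no longer private, and proves PSPACE-completeness of the winning strategy problem. He also obtains NP$^{\rm PP}$-completeness for a single move, with aims that count stable extensions. Governatori, Maher, and Olivieri (2021) survey this line of work, which is the closest to ours.

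Probabilistic opponent models are used by Rienstra, Thimm, and Oren (2013). Our criterion for pure strategies, the probability of guaranteed success, follows the work of Black, Coles, and Hampson (2017) on planning for persuasion.

The effect in Section 2 is the *non-locality* that Frank and Basin (1998) identified in card play. They showed that optimal pure play is NP-hard in the size of an explicit game tree (Frank and Basin 2001). Li, Zanuttini, and Ventos (2025) classify the exact pure maxmin problem for general explicit and compactly represented games. For mixed strategies, computing the exact value of a succinct matrix game is EXP-hard (Feigenbaum, Koller, and Shor 1995; see also Fortnow et al. 2008). Our EXP bound is a transfer of that result.

NEXP and EXP are therefore the expected classes for general succinct games. Dialogue games are much more restricted. All moves are public, the verdict depends only on the disclosed rules, and Op can never prove that he lacks a rule. We show that hardness survives these restrictions with four turns and fair coins, and that for pure strategies it holds with a nearly maximal gap.

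Our gap proof uses two known techniques. One is the decoding of two-prover strategies from short lists of answers (Lund and Yannakakis 1994). The other is the hashing test for the size of a set (Goldwasser and Sipser 1986). The simulation of Boolean gates by attacks is folklore.

## 4 Logic

### 4.1 Argumentation Logic

We use the Defeasible Logic of Antoniou et al. (2001), as presented by Governatori et al. (2014a). A *theory* $(F,R,>)$ consists of a finite set $F$ of literals, called facts, a finite set $R$ of propositional rules, and an acyclic superiority relation $>$ on $R$. A rule is strict ($\to$), defeasible ($\Rightarrow$) or a defeater ($\leadsto$). The complement of a literal $q$ is ${\sim}q$.

Conclusions are derived inductively. A rule is *applicable* once $+\partial a$ has been derived for all its antecedents $a$. It is *discarded* once $-\partial a$ has been derived for one of them. We derive:

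- $+\Delta q$ if $q\in F$, or some strict rule for $q$ has $+\Delta a$ for all its antecedents;
- $-\Delta q$ if $q\notin F$, and every strict rule for $q$ has an antecedent with $-\Delta a$;
- $+\partial q$ if $+\Delta q$ holds; or if $-\Delta{\sim}q$ holds, some strict or defeasible rule for $q$ is applicable, and each rule for ${\sim}q$ is discarded or weaker than an applicable rule for $q$;
- $-\partial q$ if $-\Delta q$ holds together with one of the following: $+\Delta{\sim}q$; all strict and defeasible rules for $q$ are discarded; some rule $s$ for ${\sim}q$ is applicable and all rules for $q$ stronger than $s$ are discarded.

No theory proves both $+\partial q$ and $-\partial q$, and all conclusions can be computed in polynomial time (Antoniou et al. 2001; Maher 2001).

### 4.2 The Two-Prover Problem

A *two-prover game* of length $m$ consists of circuits $q_0,q_1:\{0,1\}^m\to\{0,1\}^m$ and $V:\{0,1\}^{3m}\to\{0,1\}$. Its value is

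$$
\omega=\max_{A_0,A_1}\ \mathbb P_r\big[V(r,A_0(q_0(r)),A_1(q_1(r)))=1\big].
$$

Here $r\in\{0,1\}^m$ is uniform, and $A_0,A_1$ range over all maps $\{0,1\}^m\to\{0,1\}^m$.

**Theorem 1** (Feige and Lovász 1992; Raz 1998). *For every $L\in\mathrm{NEXP}$ there is a polynomial $P$ with the following property. Given $x$ and an integer $g\ge1$ in unary, one can construct in polynomial time a two-prover game of length $m\ge g$, with length and circuit sizes at most $gP(|x|)$, such that $\omega=1$ if $x\in L$ and $\omega\le2^{-4g}$ otherwise.*

This form combines two results. Feige and Lovász, building on Babai, Fortnow, and Lund (1991), give a game of polynomial size $s$ whose value is $1$ if $x\in L$ and at most $1/2$ otherwise. By Raz's theorem, $t$ parallel repetitions reduce a value of at most $1/2$ to $2^{-\Omega(t/s)}$. Take $t=\Theta(gs)$ and pad all strings to a common length.

## 5 Dialogue Games

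We add probabilities and an optional turn limit to the games of Governatori et al. (2014a).

**Definition 2** (Game). A *game* $G$ consists of:

- a theory $(F,R,>)$, with $R$ partitioned into common rules $R_{\sf Com}$, Pr's rules $R_{\sf Pr}$, and a *pool* $U$;
- a critical literal $l$;
- a rational probability $p(r)\in(0,1]$, written in binary, for each $r\in U$.

For $X\subseteq R_{\sf Pr}\cup U$, let $T(X)=(F,R_{\sf Com}\cup X,>)$, with $>$ restricted to the rules present. We require $T(\emptyset)\vdash-\partial l$, and we write $n=|R|$.

Op's private rules form a *hand* $H\subseteq U$, which contains each $r\in U$ independently with probability $p(r)$. Pr knows $G$ but not $H$.

The players alternate, with Pr first, and all moves are public. Let $X$ be the set of rules played so far.

- A legal move of Pr is a nonempty $M\subseteq R_{\sf Pr}\setminus X$ with $T(X\cup M)\vdash+\partial l$.
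- A legal move of Op is a nonempty $M\subseteq H\setminus X$ with $T(X\cup M)\vdash+\partial{\sim}l$.

A player with no legal move passes and loses. With *horizon* $k$, a player who makes a legal move at turn $k$ wins. Horizon $k=\infty$ is the original game without a turn limit. Throughout, "$k\ge4$" includes $k=\infty$.

**Definition 3** (Values). A *pure strategy* $\sigma$ of Pr maps each history at which she has a legal move to such a move. It *beats* $H$ if Pr wins every play that follows $\sigma$ when Op has hand $H$. For horizon $k$, put

$$
\mathrm{val}_k(G)=\max_\sigma\ \mathbb P_H[\sigma\text{ beats }H].
$$

A *mixed strategy* is a distribution over pure strategies. Let $\mathrm{mval}_k(G)$ be the largest winning probability that a mixed strategy guarantees against all strategies of Op, which may depend on his hand and on the history.

Both values take the worst case over Op's behaviour. They therefore need no assumption about what Op knows of $R_{\sf Pr}$.

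**Definition 4** (Simple game). A game is *simple* if:

- $F$ and $>$ are empty;
- every rule is defeasible and has at most one antecedent, and the rules in $R_{\sf Pr}\cup U$ have none;
- every probability is $1/2$ or $1$;
- the graph with an edge from the atom of each antecedent to the atom of its rule's head is acyclic, with depth at most an absolute constant $d$.

The constant $d$ is fixed by the proof of Lemma 7.

### 5.1 Strategic Argumentation Problem

For each fixed $k\in\{1,2,\dots\}\cup\{\infty\}$, the problem $\mathrm{SAP}_k$ is as follows.

> **Instance:** A game $G$ and a rational $\lambda\in(0,1]$.
>
> **Question:** Is $\mathrm{val}_k(G)\ge\lambda$?

*Mixed* $\mathrm{SAP}_k$ asks the same question about $\mathrm{mval}_k(G)$. For $k=1$, both ask whether some $M\subseteq R_{\sf Pr}$ gives $T(M)\vdash+\partial l$. This is the Proponent's first-turn problem of Governatori et al. (2014a). Hardness always refers to polynomial-time many-one reductions.

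## 6 Reduction

We first show that a simple game can force the players to follow a prescribed exchange of messages. We then prove the lower bounds by designing such exchanges, and finish with the upper bounds.

### 6.1 From Protocols to Dialogue Games

**Lemma 5.** *Let $S$ be a set of rules $\Rightarrow x$ with distinct atoms $x$. Let $J$ be a circuit of NOR gates of unbounded fan-in, with one input per rule of $S$. For $X\subseteq S$, let $J(X)$ be its output when exactly the inputs in $X$ are $1$. One can construct in polynomial time a set $R_{\sf Com}$ of defeasible rules, each with at most one antecedent, such that $(\emptyset,R_{\sf Com}\cup X,\emptyset)$ proves*

- *$+\partial l$ and $-\partial\neg l$ if $J(X)=1$;*
- *$+\partial\neg l$ and $-\partial l$ if $J(X)=0$.*

*The number of rules is linear in the number of gates and wires of $J$, and the depth exceeds that of $J$ by at most two.*

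*Proof.* Let $o$ be the output of $J$, and add a gate $o'=\mathrm{NOR}(o)$. Use a fresh atom for each gate and for $l$. For a gate $v=\mathrm{NOR}(v_1,\dots,v_j)$, take the rules

$$
\Rightarrow v,\qquad v_1\Rightarrow\neg v,\quad\dots,\quad v_j\Rightarrow\neg v.
$$

Finally add $o\Rightarrow l$ and $o'\Rightarrow\neg l$.

There are no facts or strict rules, so $-\Delta q$ holds for every $q$. An input atom $x$ gets $+\partial x$ if its rule is in $X$, and $-\partial x$ otherwise.

We proceed by induction along the circuit. If all inputs of $v$ are $0$, every rule for $\neg v$ is discarded, and $+\partial v$ follows. If some input is $1$, a rule for $\neg v$ is applicable and no rule is stronger, so $-\partial v$ follows. Hence one of the two final rules is applicable and the other is discarded, according to $J(X)$. ∎

For bit strings, $y\le\theta$ denotes coordinatewise comparison, and $\mathrm{wt}(y)$ is the number of ones in $y$.

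**Definition 6** (Protocol). A *protocol* $\Pi$ has $K\in\{2,4\}$ turns, $N$ *tokens*, and a circuit $C$ of fan-in two. Op privately receives a uniform hand $\theta\in\{0,1\}^N$. The players alternately announce bit strings $w_1,\dots,w_K$ of prescribed positive lengths, with Pr first. Together with $w_K$, Op *shows* a string $y\le\theta$ of his choice. He wins iff $C(w_1,\dots,w_K,y)=1$.

The *size* of $\Pi$ is the number of inputs and gates of $C$. The values $\mathrm{val}(\Pi)$ and $\mathrm{mval}(\Pi)$ are defined as in Definition 3.

**Lemma 7.** *A $K$-turn protocol $\Pi$ of size $s$ can be transformed in polynomial time into a simple game $G$ with $O(s)$ rules such that, for every $k\ge K$ including $\infty$,*

$$
\mathrm{val}_k(G)=\mathrm{val}(\Pi),\qquad \mathrm{mval}_k(G)=\mathrm{mval}(\Pi).
$$

*Proof.* First extend $w_K$ by one bit per gate of $C$. Replace $C$ by a CNF formula $C'$ of size $O(s)$ stating that these bits are the correct gate values and that the output is $1$. Op can always supply the correct values, so neither value of $\Pi$ changes.

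For each position $i$ of each message $w_j$, introduce the rules $\Rightarrow x_{j,i,0}$ and $\Rightarrow x_{j,i,1}$. These form *block* $j$. Odd blocks belong to Pr. Even blocks belong to the pool, with probability $1$. Add to block $K$ one pool rule $\Rightarrow y_i$ per token, with probability $1/2$.

Consider a set $X$ of these rules. A block is *empty* if $X$ contains none of its rules. It is *complete* if $X$ contains exactly one of the two rules for each position; token rules do not affect completeness. A player has *rank* $a$ if the first $a$ blocks of that player are complete and the others are empty.

Define $J(X)=1$ iff Pr has some rank $a$ and one of the following holds:

1. Op has no rank;
2. Op has rank $b$, with $b=a-1$ or $b>a$;
3. both players have rank $K/2$, and $C'$ is false on the messages and tokens in $X$.

Since $K\le4$ and $C'$ is in CNF, $J$ has a NOR circuit of constant depth with $O(s)$ wires. Apply Lemma 5. As $J(\emptyset)=0$, this gives a simple game in which Pr must make $J$ true and Op must make it false.

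We now determine the legal moves, starting from ranks $(0,0)$.

*Both ranks equal $a<K/2$, and Pr is to move.* A nonempty addition either destroys her rank or increases it. It makes $J$ true exactly when her new rank is $a+1$. Her legal moves are thus exactly the choices of her next message.

*The ranks are $a$ and $a-1$, and Op is to move.* His last block is still empty, so a nonempty addition either destroys his rank or increases it. It makes $J$ false exactly when his new rank is $a$ and, if $a=K/2$, the formula $C'$ is true. Before turn $K$, his legal moves are exactly the choices of his next message, with no tokens. At turn $K$, they are exactly his winning choices of $(w_K,y)$.

*Both ranks equal $K/2$, and Pr is to move.* Every addition destroys her rank, so she has no legal move.

Therefore $G$ and $\Pi$ have the same moves and the same information before turn $K$. Op then wins $G$ iff he has a winning last move in $\Pi$. Both values are preserved. ∎

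### 6.2 Four Turns and Pure Strategies

Fix a two-prover game of length $m$ and value $\omega$. An *answer table* assigns to every $r\in\{0,1\}^m$ a pair $(a_0(r),a_1(r))$ with $V(r,a_0(r),a_1(r))=1$. Its *exposure* is the set

$$
Z=\{(j,r',a_j(r)) : j\in\{0,1\},\ r,r'\in\{0,1\}^m,\ q_j(r')=q_j(r)\}\subseteq\{0,1\}^{2m+1}.
$$

The elements of $Z$ play the role of the witnesses in Section 2.

**Lemma 8.** *If $\omega=1$, some answer table has $|Z|=2^{m+1}$. If $\omega\le2^{-4g}$, every answer table has $|Z|\ge2^{m+1+2g}$.*

*Proof.* If $A_0,A_1$ attain value $1$, take $a_j(r)=A_j(q_j(r))$. Then $Z$ has exactly one element for each pair $(j,r')$.

For an arbitrary table, put $L_j(q)=\{a_j(r):q_j(r)=q\}$ and $s_j(r)=|L_j(q_j(r))|$. Then

$$
|Z|=\sum_r\big(s_0(r)+s_1(r)\big).
$$

Choose each $A_j(q)$ independently and uniformly from $L_j(q)$, or arbitrarily if that list is empty. For a given $r$, the two answers equal $a_0(r)$ and $a_1(r)$ with probability $1/(s_0(r)s_1(r))$, and then $V$ accepts. By the AM–GM inequality and Jensen's inequality,

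$$
\omega\ \ge\ \mathbb E_r\frac1{s_0(r)s_1(r)}\ \ge\ \mathbb E_r\Big[\Big(\frac{s_0(r)+s_1(r)}2\Big)^{-2}\Big]\ \ge\ \Big(\frac{|Z|}{2^{m+1}}\Big)^{-2}.
$$

The second claim follows. ∎

We want Op to win when the exposure is large. The tokens he shows will describe a hash function, and he must find an exposed element that hashes to zero.

The obstacle is that Op can change the function by withholding tokens. We therefore require him to show almost half of all tokens. With a typical hand, the freedom that remains is too small to bridge the gap in Lemma 8.

**Theorem 9.** *Fix $\eta\in(0,1)$ and $L\in\mathrm{NEXP}$. There is a polynomial-time map from strings $x$ to simple games $G$ such that, for all $k\ge4$,*

$$
x\in L\ \Longrightarrow\ \mathrm{val}_k(G)\ge1-2^{-n^{1-\eta}},\qquad
x\notin L\ \Longrightarrow\ \mathrm{val}_k(G)\le2^{-n^{1-\eta}},
$$

*where $n$ is the number of rules of $G$.*

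*Proof.* Take the two-prover game of Theorem 1, with $g$ to be chosen below. Put

$$
t=m+1+g,\qquad N=2t+2m\le8m,\qquad D=\Big\lfloor\frac{g}{4\lceil\log_2(N+1)\rceil}\Big\rfloor.
$$

Then $(N+1)^{2D}\le2^{g/2}$.

*The hash functions.* Read $y\in\{0,1\}^N$ as bits $\alpha_0,\dots,\alpha_{t+2m-1},\beta_0,\dots,\beta_{t-1}$. Define $h_y:\{0,1\}^{2m+1}\to\{0,1\}^t$ by

$$
h_y(z)_i=\beta_i+\sum_{e=0}^{2m}\alpha_{i+e}z_e\pmod 2\qquad(0\le i<t).
$$

This is the standard convolution family. For uniform $y$ and $z\ne z'$, the values $h_y(z)$ and $h_y(z')$ are independent and uniform. Indeed, let $e$ be the last position where $z$ and $z'$ differ. Bit $i$ of $h_y(z)+h_y(z')$ is $\alpha_{i+e}$ plus a sum of earlier $\alpha$'s, so this string is uniform. Given all the $\alpha$'s, the $\beta$'s make $h_y(z)$ uniform.

*The protocol.* There are $N$ tokens.

1. Pr announces one bit, which is ignored.
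2. Op announces $r\in\{0,1\}^m$.
3. Pr announces $a_0,a_1\in\{0,1\}^m$.
4. Op announces $j\in\{0,1\}$ and $r'\in\{0,1\}^m$, and shows $y\le\theta$.

Op wins iff $V(r,a_0,a_1)=0$ or all three of the following hold:

$$
q_j(r')=q_j(r),\qquad \mathrm{wt}(y)\ge N/2-D,\qquad h_y(j,r',a_j)=0.
$$

Apart from the ignored bit, a pure strategy of Pr is a map $r\mapsto(a_0(r),a_1(r))$. If it is not an answer table, it beats no hand. If it is an answer table with exposure $Z$, put

$$
B=\{y\in\{0,1\}^N : h_y(z)=0\text{ for some }z\in Z\}.
$$

The strategy fails to beat $\theta$ exactly when

$$
\text{some }y\in B\text{ satisfies }y\le\theta\text{ and }\mathrm{wt}(y)\ge N/2-D.\tag{1}
$$

By Hoeffding's inequality, each of the events $\mathrm{wt}(\theta)>N/2+D$ and $\mathrm{wt}(\theta)<N/2-D$ has probability at most $\exp(-2D^2/N)$. Put

$$
\varepsilon=\exp(-2D^2/N)+2^{-g/2}.
$$

*Case $x\in L$.* By Lemma 8, Pr has an answer table with $|Z|=2^{m+1}$. A union bound gives $|B|/2^N\le2^{m+1-t}=2^{-g}$.

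If (1) holds and $\mathrm{wt}(\theta)\le N/2+D$, then $\theta$ is within Hamming distance $2D$ of $B$. A Hamming ball of radius $2D$ has at most $(N+1)^{2D}$ points. Hence (1) has probability at most

$$
\exp(-2D^2/N)+(N+1)^{2D}2^{-g}\le\varepsilon,
$$

and $\mathrm{val}(\Pi)\ge1-\varepsilon$.

*Case $x\notin L$.* Consider any answer table, and let $Y$ be the number of $z\in Z$ with $h_\theta(z)=0$. By Lemma 8, its mean is $\mu=|Z|2^{-t}\ge2^g$. By pairwise independence, its variance is at most $\mu$. Chebyshev's inequality gives

$$
\mathbb P[\theta\notin B]=\mathbb P[Y=0]\le1/\mu\le2^{-g}.
$$

If $\theta\in B$ and $\mathrm{wt}(\theta)\ge N/2-D$, then (1) holds with $y=\theta$. Therefore $\mathrm{val}(\Pi)\le2^{-g}+\exp(-2D^2/N)\le\varepsilon$.

*The parameters.* Write $P$ for $P(|x|)$. By enlarging the polynomial, we may assume that $P$ is an integer exceeding any prescribed constant. Set $c=\lceil4/\eta\rceil$ and $g=P^c$.

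Then $N\le8P^{c+1}$ and $D=\Omega(P^c/\log P)$, so $D^2/N=\Omega(P^{c-1}/\log^2P)$. For sufficiently large $P$ this gives

$$
\varepsilon\le2^{-P^{c-2}}.
$$

The circuit of the protocol uses a constant number of copies of $q_0,q_1,V$, together with selectors, comparisons, a counter for $\mathrm{wt}(y)$, and one evaluation of $h_y$. The sums defining $h_y$ are coefficients of a product of two polynomials of degree $O(m)$ over $\mathrm{GF}(2)$. Such a product has polynomial-time constructible circuits of size $m\log^{O(1)}m$ (Schönhage 1977). The protocol thus has size at most $P^{c+1}\log^{O(1)}P$.

For large $P$, Lemma 7 gives a simple game with the same value and $n\le P^{c+2}$. Since $(c+2)\eta\ge4$, we have $n^{1-\eta}\le P^{c-2}$. Hence $\varepsilon\le2^{-n^{1-\eta}}$. ∎

### 6.3 Two Turns, and Mixed Strategies

The next two reductions use $2m$ tokens arranged in $m$ pairs. A set of tokens is *doubled* if it contains both tokens of some pair. It *spells* $\kappa\in\{0,1\}^m$ if, for every $i$, it contains exactly token $\kappa_i$ of pair $i$.

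A uniform hand spells some string with probability $2^{-m}$, and that string is then uniform. With probability

$$
\gamma=(3/4)^m-2^{-m},
$$

the hand is not doubled and misses some pair entirely. In that case no subset of it is doubled or spells a string.

**Theorem 10.** *For every $k\ge2$, $\mathrm{SAP}_k$ is $\mathrm{NP}^{\mathrm{PP}}$-hard on simple games.*

*Proof.* E-MAJSAT asks, for a formula $\varphi(u,\kappa)$ with $\kappa\in\{0,1\}^m$ and $m\ge1$, whether some $u$ makes $\varphi$ true for more than half of all $\kappa$. It is NP$^{\rm PP}$-complete (Littman, Goldsmith, and Mundhenk 1998).

Let Pr announce $u$. Op announces an ignored bit and shows $y$. He wins iff $y$ is doubled or spells some $\kappa$ with $\varphi(u,\kappa)$ false. The value of this protocol is

$$
\gamma+2^{-m}\max_u\mathbb P_\kappa[\varphi(u,\kappa)].
$$

Apply Lemma 7 and take $\lambda=\gamma+2^{-m}(1/2+2^{-m})$. ∎

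The next lemma is a form of the result of Feigenbaum, Koller, and Shor (1995). We include a proof because we need payoffs in $\{0,1\}$.

**Lemma 11.** *For $L\in\mathrm{EXP}$, one can map $x$ in polynomial time to a circuit $W:\{0,1\}^m\times\{0,1\}^m\to\{0,1\}$ such that the matrix game $W$, with the row player maximising, has value at least $1/2$ iff $x\in L$.*

*Proof.* Consider the exponential-size computation table of a one-tape machine for $L$ on $x$. The content of each boundary cell is computable in polynomial time. The content of every other cell is a fixed function $f$ of three cells in the previous row. A designated cell contains *yes* iff $x\in L$.

For a distribution $\pi$ on pairs $(c,s)$ of a cell and a symbol, put $\pi(c)=\sum_s\pi(c,s)$ and $e(c,s)=\pi(c)-\pi(c,s)$. Impose these inequalities:

1. $\pi(c)-\pi(c')\ge0$, for all cells $c,c'$;
2. $-e(c,s)\ge0$, if $c$ is a boundary cell with content $s$, or $c$ is the designated cell and $s$ is *yes*;
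3. $\sum_{i=1}^3e(c_i,s_i)-e(c,f(s_1,s_2,s_3))\ge0$, for each non-boundary cell $c$ with predecessors $c_1,c_2,c_3$ and all symbols $s_1,s_2,s_3$.

If $x\in L$, the uniform distribution on the correct pairs satisfies all of them. Conversely, let $\pi$ satisfy them. By 1, every cell has positive mass. By 2, 3 and induction on rows, all the mass of a cell lies on its correct symbol. By 2, the designated cell then contains *yes*.

Let $M$ be the coefficient matrix, with a row for each pair and a column for each inequality. Its entries lie in $\{-1,0,1\}$, and its value $\nu$ is nonnegative iff $x\in L$. Encode rows and columns by strings of $m-1$ bits, reading invalid codes as a fixed row or column. Give each player one more bit. Put $W=1$ if the entry of $M$ is $1$, or if it is $0$ and the extra bits agree. Put $W=0$ otherwise. Either player can choose the extra bit uniformly, so $W$ has value $(1+\nu)/2$. ∎

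**Theorem 12.** *For every $k\ge4$, mixed $\mathrm{SAP}_k$ is EXP-hard on simple games.*

*Proof.* Take $W$ from Lemma 11, and let $\rho$ be its value. In the protocol, $w_1$ and $w_4$ are ignored bits and $w_2,w_3\in\{0,1\}^m$. Op wins iff $y$ is doubled or spells some $\kappa$ with $W(w_3,w_2\oplus\kappa)=0$.

Op can always win with a doubled hand. He always loses with the hands counted by $\gamma$. Condition on the remaining case, where his hand spells a uniform $\kappa$ and only $y=\theta$ can win.

Pr secures $\rho$ by drawing $w_3$ from an optimal row strategy, ignoring $w_2$. Op holds her to $\rho$ by drawing $v$ from an optimal column strategy and sending $w_2=v\oplus\kappa$, which is independent of $v$. Hence $\mathrm{mval}(\Pi)=\gamma+2^{-m}\rho$. Apply Lemma 7 and take $\lambda=\gamma+2^{-m-1}$. ∎

### 6.4 Upper Bounds and the Main Theorem

**Lemma 13.** *The following hold for arbitrary games.*

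1. *For every $k$, $\mathrm{SAP}_k$ is in NEXP and mixed $\mathrm{SAP}_k$ is in EXP.*
2. *For $k\le3$, $\mathrm{val}_k=\mathrm{mval}_k$ and $\mathrm{SAP}_k$ is in $\mathrm{NP}^{\mathrm{PP}}$.*
3. *For every $k$, deciding whether $\mathrm{val}_k(G)=1$ is in PSPACE.*

*Proof.* (1) Moves are nonempty, so a play has at most $n$ moves. A history is determined by the turn, if any, at which each rule was played. There are thus at most $(n+1)^n$ histories and $2^n$ hands. We can guess a pure strategy as a table and compute in exponential time the probability of the hands it beats.

With the deal as an initial chance move, the game is a two-player zero-sum game with perfect recall and a tree of exponential size. Its mixed value is computable in time polynomial in the description of that tree (Koller and Megiddo 1992).

(2) If Pr has no legal opening, both values are $0$. For a legal opening $M$ and a hand $H$, define $Q(M,H)$ as follows. For $k=1$ it is true. For $k=2$ it says that Op has no legal reply. For $k=3$ it says that every legal reply leaves Pr a legal move.

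If $Q(M,H)$ holds, every strategy with opening $M$ beats $H$. Otherwise Op, who sees $M$, has a reply that wins against all such strategies. Mixing only averages over openings, so both values equal $\max_M\mathbb P_H[Q(M,H)]$.

The predicate $Q$ is in $\Pi_2^p$. Write $p(r)=a_r/b_r$, and generate $H$ from independent uniform integers $i_r\in\{1,\dots,b_r\}$ by including $r$ iff $i_r\le a_r$. Comparing $\mathbb P_H[Q(M,H)]$ with $\lambda$ is then a problem in $\mathrm{PP}^{\mathrm{PH}}$, which is contained in $\mathrm P^{\mathrm{PP}}$ (Toda 1991). Guessing $M$ gives the bound.

(3) The full hand $U$ has positive probability. Moreover, a play that Pr loses against some hand is also a play against $U$. Hence $\mathrm{val}_k(G)=1$ iff some strategy beats $U$. This is a game of perfect information with polynomial length, which depth-first search solves in polynomial space. ∎

**Theorem 14** (Main theorem). *Fix a horizon $k\in\{1,2,\dots\}\cup\{\infty\}$.*

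1. *$\mathrm{SAP}_k$ is NP-complete for $k=1$, $\mathrm{NP}^{\mathrm{PP}}$-complete for $k=2,3$, and NEXP-complete for $k\ge4$.*
2. *For $k\ge4$ and every fixed $\eta\in(0,1)$, it is NEXP-hard to distinguish $\mathrm{val}_k(G)\ge1-2^{-n^{1-\eta}}$ from $\mathrm{val}_k(G)\le2^{-n^{1-\eta}}$. For $\eta=0$ and simple games, the two cases can be distinguished in polynomial space.*
3. *Mixed $\mathrm{SAP}_k$ coincides with $\mathrm{SAP}_k$ for $k\le3$ and is EXP-complete for $k\ge4$.*

*All lower bounds hold for simple games.*

*Proof.* For $k=1$, membership follows by guessing a move. For hardness on simple games, take a CNF formula $\varphi(x_1,\dots,x_m)$. Give Pr the rules $\Rightarrow x_0,\dots,\Rightarrow x_m$, let the pool be empty, and apply Lemma 5 to $J=x_0\wedge\varphi$. Pr has a legal move iff $\varphi$ is satisfiable.

The other lower bounds are Theorems 9, 10 and 12, with $\lambda=1/2$ for the NEXP-hardness of $\mathrm{SAP}_k$. The upper bounds in 1 and 3, and the equality of the two problems for $k\le3$, come from Lemma 13.

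It remains to treat $\eta=0$. If $R_{\sf Pr}$ is empty, the value is $0$. Otherwise $|U|<n$, so every possible hand of a simple game has probability greater than $2^{-n}$. Then $\mathrm{val}_k(G)\ge1-2^{-n}$ holds iff $\mathrm{val}_k(G)=1$, and Lemma 13(3) applies. ∎

### 6.5 Discussion

Since NP $\ne$ NEXP (Seiferas, Fischer, and Meyer 1978), $\mathrm{SAP}_k$ is not in NP for $k\ge4$, and no polynomial-time algorithm separates the two cases of Theorem 9. These conclusions need no unproved assumption.

The hardness also applies to choosing a single move. In the protocol of Theorem 9, let the opening bit $1$ lead to the game as described. After the opening bit $0$, let Op win iff he shows the first token. The resulting game has exactly two legal openings, each a single rule. With pure continuations, one guarantees exactly $1/2$, and the other guarantees either at least $1-\varepsilon$ or at most $\varepsilon$. For $\varepsilon<1/6$, finding an opening within $1/3$ of the optimum therefore decides $L$.

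The lower bounds carry over to the Opponent's problem by exchanging the players and the literals $l$ and $\neg l$. They also carry over to the abstract games of Maher (2016) under grounded semantics, with hands dealt in the same way. In Lemma 5, make each input an unattacked private argument and each gate a common argument attacked by its inputs. The framework is acyclic, and its grounded extension contains the output argument iff $J(X)=1$.

Two restrictions should be kept in mind. First, our beliefs are described by one probability per rule, and our reductions use exponentially many possible hands. They do not apply to an explicit list of hands. Second, the gap theorem concerns pure strategies. For mixed strategies we have classified only the exact threshold problem.

## 7 Summary

The NP-completeness of strategic argumentation is the one-turn case of a classification by horizon. When the opponent's rules are hidden and dealt independently, optimal pure play is NP$^{\rm PP}$-complete for two or three turns and NEXP-complete from four turns on. With four turns it is already NEXP-hard to tell an almost certain guarantee from an almost worthless one, even for shallow theories without priorities. Allowing mixed strategies changes the last class of the exact problem to EXP.
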